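# GAP Safe screening with random weights: sparsity guarantees for any number of tasks or classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening pays off only when few features survive it. For the Lasso with $n$ samples and a design in general position, at most $n$ features survive in the limit. For $\ell_1/\ell_2$ models with $q$ tasks or classes this number can be of order $n\min(n,q)$, and nothing bounds the accuracy needed to approach it. We show that both defects disappear when the penalty weights are drawn at random in $[1,1+\varepsilon]$. For any design with $p$ features, with high probability, the GAP Safe rule keeps $O(n\log^3p/\varepsilon^2)$ features once the duality gap is below an explicit threshold. One draw works simultaneously for all $q$, all observations, all smooth convex losses and all regularization parameters. A working set method reaches the threshold in $\tilde O(\sqrt n/\varepsilon)$ passes over the data. For a single problem the size improves to $\tilde O(n/\varepsilon)$, and a gap computable in advance identifies the exact support. With equal weights, Gaussian noise alone gives $\tilde O(n\sqrt q)$ when the signal is no stronger than the noise. These three sizes are optimal up to logarithms.

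## 1 Introduction

Solvers for sparse models save much of their time by ignoring features. The *safe rules* of El Ghaoui *et al.* [2] do so without error, and *dynamic rules* [3] repeat the test while the solver runs. The GAP Safe rule was proposed for the Lasso in [4] and extended to multi-task and multi-class models by Ndiaye, Fercoq, Gramfort and Salmon [1]. They prove that the set of surviving features eventually equals the equicorrelation set, and they ask how to tell when this has happened.

This guarantees a small problem only if the limit is small and is approached early. For the Lasso, the limit has at most $n$ elements when the design is in general position [5]. With $q$ tasks, dimension counting gives a bound of order $n\min(n,q)$ [6, 7], and this order is attained. Better bounds are known under a sparse model, eigenvalue conditions on the design, and a penalty above the noise level [8]. Bounds on the identification time [9, 10] depend on the smallest slack of an inactive dual constraint, which two similar columns can make arbitrarily small.

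Sparsification offers a different kind of guarantee. Weighted sums of rank one matrices can be approximated with $O(n/\varepsilon^2)$ terms [11], and nearly optimal experimental designs need even fewer [12]. Likewise, every convex body is close to one whose John ellipsoid has few contact points [13, 14]. These results construct one sparse approximation of one given object. A safe rule has no such freedom, since it must keep every feature used by an exact minimizer.

We show that a slight randomization of the penalty weights, made without looking at the data, yields:

- a bound $\tilde O(n/\varepsilon^2)$ on the number of surviving features, valid at an explicit duality gap and for all problems on the design at once (Theorem 1, our main result),
- a working set method that certifies such a reduction in $\tilde O(\sqrt n/\varepsilon)$ passes (Theorem 2),
- a bound $\tilde O(n/\varepsilon)$ for a single problem, with a stopping rule for exact support detection (Theorem 3).

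No assumption is made on the design beyond its normalization. Random weights appeared in statistics as the randomized Lasso [15]. Their use to create margins goes back to the isolation lemma [16], and exponential laws play a related role in [17, 18]. The proof of Theorem 1 borrows from [19] the combination of random projections with a count of sign patterns.

Section 2 presents the general results. Section 3 applies them to the usual models, and treats equal weights under Gaussian noise. Section 4 gives matching lower bounds. The longer proofs are in the supplementary material.

## 2 GAP Safe rules with random weights

### 2.1 Model and notations

The design $X\in\mathbb R^{n\times p}$, with $p\ge2$, has columns $x_1,\dots,x_p$ of norm at most one. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $B_j$ for the $j$-th row of $B\in\mathbb R^{p\times q}$, and $H^+$ for the pseudo-inverse of $H$. We put $\log_+=\max(\log,0)$ and $L=\log(1+p)$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

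The loss $F:\mathbb R^{n\times q}\to[0,\infty)$, which contains the observations, is convex with a $1/\gamma$-Lipschitz gradient. For $\lambda>0$ we consider
$$
\widehat B\in\arg\min_{B\in\mathbb R^{p\times q}}\ P(B):=F(XB)+\lambda\sum_{j=1}^p\omega_j\|B_j\|. \tag{1}
$$

Fix $\varepsilon\in(0,1]$. Unless stated otherwise, the weights are
$$
\omega_j=1+\tau\log(1+pU_j)\in[1,1+\varepsilon],\qquad \tau=\varepsilon/L\le1,
$$
where the $U_j$ are independent and uniform on $[0,1]$. Their distribution function $G$ satisfies $G(a)+1/p=e^{(a-1)/\tau}/p$ on $[1,1+\varepsilon]$. Hence
$$
G(a+h)+\tfrac1p\le e^{h/\tau}\big(G(a)+\tfrac1p\big)\qquad\text{for all }a\in\mathbb R,\ h\ge0. \tag{2}
$$

**Remark 1.** A solution of (1) minimizes the unweighted objective up to a factor $1+\varepsilon$. Moreover, (1) is exactly the unweighted problem for the columns $x_j/\omega_j$, so statistical guarantees that tolerate such a rescaling are preserved. Throughout, "safe" refers to the weighted problem. Section 4 shows that the weights cannot be dispensed with.

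### 2.2 Basic properties

The following facts are from [1], with weights inserted. The dual problem maximizes $D(\Theta)=-F^*(-\lambda\Theta)$, where $F^*$ is the conjugate of $F$, over
$$
\Delta=\{\Theta\in\mathbb R^{n\times q}:\ \|x_j^\top\Theta\|\le\omega_j\ \text{ for all }j\}.
$$
It has a unique solution $\widehat\Theta$, and $D(\widehat\Theta)=P(\widehat B)$. Optimal pairs are characterized by
$$
\widehat\Theta=-\nabla F(X\widehat B)/\lambda\in\Delta,\qquad \omega_j\widehat B_j=\|\widehat B_j\|\,x_j^\top\widehat\Theta\quad\text{for all }j. \tag{3}
$$
Every solution is thus supported on the equicorrelation set $\mathcal E=\{j:\|x_j^\top\widehat\Theta\|=\omega_j\}$.

For any $B$ and any $\Theta\in\Delta$, one has
$$
\|\Theta-\widehat\Theta\|\le r(B,\Theta):=\sqrt{\frac{2(P(B)-D(\Theta))}{\gamma\lambda^2}} .
$$
The GAP Safe rule keeps the *active set*
$$
\mathcal A(B,\Theta)=\{j:\ \|x_j^\top\Theta\|+r(B,\Theta)\|x_j\|\ge\omega_j\}\ \supseteq\ \mathcal E .
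$$

### 2.3 A bound for all problems at once

Our main result concerns the dual feasible set alone: none of its points is close to many constraints.

**Theorem 1.** *Let $\delta\in(0,1)$ and*
$$
m=C\Big(\frac{nL^3}{\varepsilon^2}+\log\frac1\delta\Big).
$$
*For every design, the following holds with probability at least $1-\delta$ over the weights. For all $q\ge1$, all $\Theta\in\Delta$ and all $h\ge0$,*
$$
\#\{j:\ \|x_j^\top\Theta\|\ge\omega_j-h\}\le m\,e^{h/\tau}. \tag{4}
$$

The idea is as follows. By (2), if a fixed $\Theta$ is expected to come close to many constraints, it is expected to violate a comparable number. It is then exponentially unlikely to be feasible. A union bound over $\Theta$ is affordable because, at resolution $\tau$, a matrix with $q$ columns behaves like one with $O(\tau^{-2})$ columns.

Applying (4) to $\widehat\Theta$, and to the center of the safe sphere, gives the following.

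**Corollary 1.** *On the event of Theorem 1, for all $q$, $F$ and $\lambda$, one has $|\mathcal E|\le m$. Moreover, every pair $(B,\Theta)$ with $\Theta\in\Delta$ and*
$$
P(B)-D(\Theta)\le g_*:=\gamma\lambda^2\tau^2/2
$$
*satisfies $|\mathcal A(B,\Theta)|\le e\,m$.*

One draw thus covers every solver and the whole regularization path. It even covers observations chosen after seeing the weights.

**Remark 2.** The bound on the support only needs a feasible $\Theta$ whose constraints are tight on that support. It therefore holds for every stationary point of (1) with any differentiable loss, convex or not. It also holds for every minimizer of $\sum_j\omega_j\|B_j\|$ subject to $XB=Y$. By projecting $\Theta$ on the range of $X$, one may replace $n$ by the rank of $X$.

### 2.4 Reaching the threshold

Since (4) holds at every feasible point, it also controls the iterates of an algorithm. We apply it to a variant of Blitz [20], a working set method whose dual iterates stay feasible.

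**Finding a core set.** By [21, 22], one can compute in polynomial time a probability vector $\pi$ with $O(n\log(2n))$ nonzero entries and the following property. The matrix $H=\sum_k\pi_kx_kx_k^\top$ has the same range as $X$, and $x_j^\top H^+x_j\le2n$ for all $j$. This is done once per design. Let $\mathcal C$ be the support of $\pi$. If $\Xi\in\mathbb R^{n\times q}$ satisfies the dual constraints indexed by $\mathcal C$, then for every $j$,
$$
\|x_j^\top\Xi\|^2\le2n\|H^{1/2}\Xi\|^2=2n\sum_k\pi_k\|x_k^\top\Xi\|^2\le8n. \tag{5}
$$

**Working set rule summarized.** Start from $\Theta_0=0$, and put $\alpha=\tau/(3\sqrt n)$. In round $t$:

1. Set $\mathcal W_t=\mathcal C\cup\{j:\|x_j^\top\Theta_t\|\ge\omega_j-\tau\}$.
2. With any solver, find $B^{(t)}$ supported on $\mathcal W_t$, and $\Xi_t$ satisfying the constraints in $\mathcal W_t$, such that $P(B^{(t)})-D(\Xi_t)\le g_*/2$.
3. If $P(B^{(t)})-D(\Theta_t)\le g_*$, return $\mathcal W_t$. Otherwise set $\Theta_{t+1}=(1-\alpha)\Theta_t+\alpha\Xi_t$.

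A round uses the full design once, to compute $X^\top\Xi_t$. No subproblem has to be solved exactly.

**Theorem 2.** *The rule returns a set containing $\mathcal E$ after at most*
$$
1+\frac{12\sqrt n}{\tau}\log\Big(1+\frac{F(0)}{g_*}\Big)
$$
*rounds. On the event of Theorem 1, every working set has at most $e\,m+O(n\log(2n))$ features.*

*Proof.* The iterates are feasible, by induction. Constraints in $\mathcal W_t$ hold at $\Theta_{t+1}$ by convexity. For the others, (5) gives $\|x_j^\top\Theta_{t+1}\|\le\omega_j-\tau+\alpha\sqrt{8n}\le\omega_j$. The size bound then follows from (4). At termination the safe radius is at most $\tau$, so $\mathcal E\subseteq\mathcal A(B^{(t)},\Theta_t)\subseteq\mathcal W_t$.

Let $d_t=D(\widehat\Theta)-D(\Theta_t)\ge0$. Since $D(0)=\inf F\ge0$, we have $d_0\le F(0)$. In a round that does not terminate, $g_t:=P(B^{(t)})-D(\Theta_t)\ge\max(d_t,g_*)$. Therefore
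$$
D(\Xi_t)-D(\Theta_t)\ge g_t-g_*/2\ge(d_t+g_*)/4 .
$$
Concavity of $D$ gives $d_{t+1}+g_*\le(1-\alpha/4)(d_t+g_*)$. The left side is at least $g_*$, which bounds the number of rounds. □

For comparison, Clarkson's method [23] applied to the $nq$-dimensional dual uses $O(nq\log p)$ passes in expectation, with working sets of size $O(n^2q^2)$.

### 2.5 A single problem, and when to stop

When the problem is fixed before the weights are drawn, one power of $1/\varepsilon$ can be saved. Define the computable quantity
$$
\bar s=\frac{11\,nL}{\varepsilon}\,(1+\Lambda),\qquad \Lambda=\log_+\frac{F(0)}{\gamma\lambda^2n}.
$$
Let $\mathcal A_r$ be the union of the sets $\mathcal A(B,\Theta)$ over all feasible pairs with $r(B,\Theta)\le r$.

**Theorem 3.** *Let $X$, $F$ and $\lambda$ be fixed.*

1. *Almost surely, (1) has a unique solution and its support is $\mathcal E$. Moreover $\mathbb E|\mathcal E|+1\le\bar s$.*
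2. *For every $r\ge0$, $\ \mathbb E|\mathcal A_r|+1\le e^{2r/\tau}(\mathbb E|\mathcal E|+1)$.*
3. *For $\delta\in(0,1)$, with probability at least $1-\delta$, the set $\mathcal A(B,\Theta)$ is exactly the support for every feasible pair such that*
$$
P(B)-D(\Theta)\le\frac{\gamma\lambda^2\tau^2\delta^2}{32\,\bar s^{\,2}} .
$$

The first part rests on a trade-off. A selected feature with small leverage must react sharply to a change in its own weight. Such reactions are rare when the weight is random, while the leverages sum to at most $n$.

**Remark 3.** Parts 2 and 3 address, for the weighted problem, the two questions that close [1]. On the screening frequency: a single test at gap $g_*/4$ leaves on average at most $e(\mathbb E|\mathcal E|+1)$ features, so later tests can only gain a constant factor. On support detection: the required gap is known before the solver starts, and it involves no margin.

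## 3 Special cases of interest

Table 1 lists the constants for the four models of [1].

| | Lasso | Multi-task regr. | Logistic regr. | Multinomial regr. |
|---|---|---|---|---|
| $\gamma$ | $1$ | $1$ | $4$ | $1$ |
| $F(0)$ | $\lVert y\rVert^2/2$ | $\lVert Y\rVert^2/2$ | $n\log2$ | $n\log q$ |
| $\Lambda$ | $\log_+\frac{\lVert y\rVert^2}{2n\lambda^2}$ | $\log_+\frac{\lVert Y\rVert^2}{2n\lambda^2}$ | $\log_+\frac{\log 2}{4\lambda^2}$ | $\log_+\frac{\log q}{\lambda^2}$ |

Table 1: Quantities entering Theorems 2 and 3. Theorem 1 depends on none of them.

### 3.1 Lasso and $\ell_1$ regularized logistic regression

For $q=1$, the classical bound $|\mathcal E|\le n$ is better than ours. The useful content is then the guarantee at a positive duality gap and the bound on the number of passes.

### 3.2 $\ell_1/\ell_2$ multinomial logistic regression

The labels may be arbitrary, since the only randomness is in the weights. The number of classes does not appear in $m$. It enters $\bar s$ and the number of passes only through $\log\log q$, for a given $\lambda$.

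### 3.3 $\ell_1/\ell_2$ multi-task regression

Here $F(V)=\|Y-V\|^2/2$. In this model, noise in $Y$ can partly replace the random weights. Write $\Omega(B)=\sum_j\|B_j\|$.

**Theorem 4.** *Let all weights equal one. Let $Y=M+\sigma Z$, where $M$ is fixed and $Z$ has independent standard normal entries. Assume that $\lambda\ge\sigma\sqrt{q+L}/4$ and that the solution is almost surely unique. Then*
$$
\mathbb E|\mathcal E|\le1+\frac{C\sqrt L}{\sigma}\,\mathbb E\,\Omega(\widehat B).
$$
*In particular, if $\|M\|^2\le nq\sigma^2$, then $\mathbb E|\mathcal E|\le Cn\sqrt{qL}$.*

Some condition is needed to exclude duplicated columns. Uniqueness is a mild one: by Theorem 3 and Fubini's theorem, it holds for almost every slight rescaling of the columns.

## 4 Lower bounds

One design shows that the three sizes above have the right order. Let $2\le k\le\min(n,q)$. Let $X_k$ have the columns $(e_i-e_l)/\sqrt2$ for $1\le i<l\le k$, one for each edge of the complete graph. Let $X$ be block diagonal with $\lfloor n/k\rfloor$ copies of $X_k$, completed with zero rows. It has $p\ge nk/8$ columns. We use the quadratic loss.

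**Proposition 1.** *For this design:*

1. *If $k\varepsilon\le1/48$, there are $Y$ and $\lambda$ such that, for every $\omega\in[1,1+\varepsilon]^p$, the solution is unique and uses all $p$ features.*
2. *Let $k\varepsilon^2\le c$, and let the weights be i.i.d. with any law on $[1,1+\varepsilon]$. With probability at least $1/2$, there are $Y$ and $\lambda$ for which the solution is unique and uses at least $p/2$ features.*
3. *Let $k\le c\sqrt{q/\log q}$, $Y=\sigma Z$, $\lambda=\sigma\sqrt q/2$, and let all weights equal one. The solution is almost surely unique and uses at least $p/2$ features on average.*

Part 1 with $\varepsilon=0$ shows that equal weights can leave $n\min(n,q)/8$ features, whatever safe rule is used. For $\varepsilon>0$, it shows that no choice of weights improves on the order $n/\varepsilon$ in Theorem 3. Parts 2 and 3 match Theorems 1 and 4 up to logarithms. The contrast between $n/\varepsilon$ for each problem and $n/\varepsilon^2$ for all problems resembles the one known for sketches of graph cuts [24].

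## 5 Conclusion

With slightly randomized weights, multi-task and multi-class models are nearly as sparse as the Lasso, on every design. The GAP Safe rule certifies this sparsity at an accuracy known in advance, and that accuracy can be reached through small subproblems only.

The guarantees are theoretical and the constants are not optimized. The support bounds in Theorems 1 and 3 improve on $nq$ only when $q$ exceeds a multiple of $L^3/\varepsilon^2$ and $L(1+\Lambda)/\varepsilon$ respectively. We do not know the optimal power of $L$, nor whether the factor $1+\Lambda$ is necessary.

# Supplementary Material

## A Proofs

### A.1 Proof of the uniform bound (Theorem 1)

We use two standard facts.

- A family of $s$ real polynomials of degree at most two in $d\ge2$ variables has at most $(100s)^d$ sign patterns in $\{-,0,+\}^s$. For $s\ge d$ this follows from [25, Theorem 6.2.1], and for $s<d$ it is trivial.
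- If $\chi_k$ is the norm of a standard normal vector in $\mathbb R^k$, then $\mathbb P(|\chi_k/\sqrt k-1|\ge t)\le2e^{-ckt^2}$ for all $t\ge0$ [26, Theorem 3.1.1].

We may assume $1/\tau\le p$, since otherwise $m\ge p$. Put $\eta=e^{-3}/16$. Choose $k=\lceil C_0/\tau^2\rceil$, with an absolute constant $C_0\ge2$ such that
$$
\mathbb P\big(2|\chi_k/\sqrt k-1|\ge i\tau\big)\le\eta e^{-2i}\qquad\text{for all integers }i\ge1. \tag{6}
$$

For $a\in\mathbb R^p$, let $N(a)=\#\{j:\omega_j\le a_j\}$ and $\mu(a)=\sum_jG(a_j)$. A scalar added to a vector is added to each coordinate. Summing (2) over $j$ gives
$$
\mu(a+h)+1\le e^{h/\tau}(\mu(a)+1)\qquad(h\ge0). \tag{7}
$$

**A finite family of profiles.** To $\Theta'\in\mathbb R^{n\times k}$ associate the vector $a(\Theta')$ with coordinates
$$
a_j(\Theta')=\tau\big\lfloor\min(\|x_j^\top\Theta'\|,2)/\tau\big\rfloor .
$$
It is determined by the signs of the polynomials $\|x_j^\top\Theta'\|^2-(i\tau)^2$, for $j\le p$ and integers $1\le i\le2/\tau$. There are at most $2p^2$ such polynomials.

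Let $\mathcal F$ consist of all vectors $a(\Theta')+i\tau$ with integer $i\in[-1,2+\log p]$. This family does not depend on the weights, and $|\mathcal F|\le(p+4)(200p^2)^{nk}$. Hence
$$
1\le Q:=\log(2|\mathcal F|/\delta)\le C\big(nL/\tau^2+\log(1/\delta)\big).
$$

For fixed $a$, the variable $N(a)$ is a sum of independent indicators with mean $\mu(a)$. Thus $\mathbb Ee^{N(a)}\le e^{2\mu(a)}$ and $\mathbb Ee^{-N(a)}\le e^{-\mu(a)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\mu(a)/2-Q\le N(a)\le2\mu(a)+Q\qquad\text{for all }a\in\mathcal F .
$$
Fix weights with this property. By (7), for every $a=a(\Theta')$ and every integer $0\le i\le\log p$,
$$
N\big(a+(i+2)\tau\big)\le4e^{i+3}N(a-\tau)+Ce^iQ. \tag{8}
$$

**From $q$ columns to $k$ columns.** Let $q$ and $\Theta\in\Delta$ be arbitrary. Set $z_j=\|x_j^\top\Theta\|\le\omega_j\le2$ and
$$
K=\max_{i=0,1,2,\dots}e^{-i}N(z+i\tau).
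$$
The left side of (4) is $N(z+h)\le Ke^{1+h/\tau}$. It suffices to show that $K\le CQ$. We may assume $K>1$, so that the maximum is attained at some $i<\log p$.

Draw $\Gamma\in\mathbb R^{q\times k}$ with independent $\mathcal N(0,1/k)$ entries, and let $a=a(\Theta\Gamma)$. The weights and $\Theta$ remain fixed. The variable $z_j'=\|x_j^\top\Theta\Gamma\|$ has the law of $z_j\chi_k/\sqrt k$, so (6) bounds the tails of $|z_j'-z_j|$.

If $|z_j'-z_j|<\tau$, then $a_j>z_j-2\tau$. This has probability at least $1/2$ for each $j$, so
$$
\mathbb E_\Gamma N\big(a+(i+2)\tau\big)\ge\tfrac12N(z+i\tau)=\tfrac12Ke^i .
$$

Next, each slack $\omega_j-z_j$ is nonnegative, so it lies in $[l\tau,(l+1)\tau)$ for some integer $l\ge0$. At most $Ke^{l+1}$ features share a given $l$. For such a feature, $\omega_j\le a_j-\tau$ forces $z_j'-z_j\ge(l+1)\tau$. Therefore
$$
\mathbb E_\Gamma N(a-\tau)\le\sum_{l\ge0}Ke^{l+1}\,\eta e^{-2(l+1)}\le\eta K .
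$$

Inequality (8) holds for every value of $\Gamma$. Taking expectations and dividing by $e^i$ gives
$$
K/2\le4e^3\eta K+CQ=K/4+CQ .
$$
Hence $K\le4CQ$. □

### A.2 Proof of the bound for a single problem (Theorem 3)

Let $\Phi(\omega)=\min_BP(B)/\lambda$. As a minimum of affine functions, $\Phi$ is concave on $(0,\infty)^p$. The vector $(\|\widehat B_j\|)_j$ is a supergradient of $\Phi$ for every solution $\widehat B$.

Let $b_j$ be the right derivative of $\Phi$ in $\omega_j$. It is nonincreasing in $\omega_j$, so for almost every $\omega$ it has a derivative $b_j'$ in that variable, for all $j$. At such an $\omega$, every solution has $\|\widehat B_j\|=b_j$, and (3) shows that the solution is unique. Comparison with $B=0$ gives, for all $\omega\in[1,1+\varepsilon]^p$,
$$
\sum_jb_j\le F(0)/\lambda. \tag{9}
$$

Let $(B^{-j},\Theta^{-j})$ be an optimal pair for the problem without feature $j$. Put $c_j=\|x_j^\top\Theta^{-j}\|$. This number does not depend on $\omega_j$.

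**Lemma 1.** *If $\omega_j>c_j$, then $\widehat\Theta=\Theta^{-j}$ and $j\notin\mathcal E$. If $\omega_j<c_j$, then $\|\widehat B_j\|\ge\gamma\lambda(c_j-\omega_j)$.*

*Proof.* In the first case, $\Theta^{-j}$ maximizes $D$ over a superset of $\Delta$ and belongs to $\Delta$.

In the second case, put $E=\Theta^{-j}-\widehat\Theta$, so that $\|E\|\ge\|x_j^\top E\|\ge c_j-\omega_j$. Cocoercivity of $\nabla F$ gives
$$
\gamma\lambda\|E\|^2\le\langle E,X(\widehat B-B^{-j})\rangle=\sum_k\langle x_k^\top E,\widehat B_k-B^{-j}_k\rangle .
$$
The terms with $k\ne j$ are nonpositive, by monotonicity of the subdifferential of $\omega_k\|\cdot\|$. The remaining term is at most $\|E\|\,\|\widehat B_j\|$. □

Consequently, almost surely, both the support and $\mathcal E$ equal $\{j:\omega_j<c_j\}$.

Put $w_k=\|\widehat B_k\|/\omega_k$ and $H=\sum_kw_kx_kx_k^\top$. The *leverage* of a selected feature is $\ell_j=w_jx_j^\top H^+x_j\in(0,1]$. The leverages sum to the rank of $H$, which is at most $n$.

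**Lemma 2.** *Almost surely, every selected feature satisfies $1/\ell_j\le1+\omega_j|b_j'|/b_j$.*

*Proof.* Assume $\ell_j<1$, as otherwise there is nothing to prove. Define $v\in\mathbb R^p$ by
$$
v_j=1,\qquad v_k=-\frac{w_kx_k^\top H^+x_j}{1-\ell_j}\quad(k\ne j).
$$
This vector vanishes outside the support. Since $HH^+x_j=x_j$, we have $Xv=0$. Summing over selected features,
$$
\kappa:=\sum_{k\ne j}\frac{v_k^2}{w_k}=\frac{x_j^\top H^+x_j-w_j(x_j^\top H^+x_j)^2}{(1-\ell_j)^2}=\frac{\ell_j}{w_j(1-\ell_j)} .
$$

Let $u=\widehat B_j/b_j$, a unit row vector, and let $B(t)=\widehat B+tvu$. The loss is constant along this line. The penalty is therefore minimal at $t=0$, where it is differentiable, so its derivative there vanishes. For $t\ge0$, row $j$ has norm exactly $b_j+t$. To the other selected rows we apply
$$
\|y+y'\|\le\|y\|+\frac{\langle y,y'\rangle}{\|y\|}+\frac{\|y'\|^2}{2\|y\|}.
$$
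This gives $P(B(t))/\lambda\le\Phi(\omega)+\kappa t^2/2$.

Now lower $\omega_j$ by a small $h>0$, and use $B(h/\kappa)$ as a competitor:
$$
\Phi(\omega-he_j)\le\Phi(\omega)-hb_j-h^2/(2\kappa).
$$
The left side equals $\Phi(\omega)-hb_j+h^2b_j'/2+o(h^2)$. Hence $|b_j'|\ge1/\kappa=(b_j/\omega_j)(1/\ell_j-1)$. □

**Lemma 3.** *If $\psi:[1,1+\varepsilon]\to[0,\infty)$ is nonincreasing, then $\tau\,\mathbb E|\psi'(\omega_j)|\le\mathbb E\psi(\omega_j)+\psi(1)/p$.*

*Proof.* The density of $\omega_j$ is $(G+1/p)/\tau$. By Fubini's theorem, the left side equals
$$
\mathbb E\int_{\omega_j}^{1+\varepsilon}|\psi'|+\frac1p\int_1^{1+\varepsilon}|\psi'| .
$$
Monotonicity gives $\int_a^{1+\varepsilon}|\psi'|\le\psi(a)$ for every $a$. □

**Counting the large rows.** Set $\beta=\gamma\lambda\tau$ and $\nu=n/\tau\ge n$. Let $S=\{j:b_j>\beta\}$, $s=\mathbb E|S|$ and $\psi_j=\log_+(b_j/\beta)$. The Cauchy–Schwarz inequality and Lemma 2 give
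$$
|S|^2\le\sum_{j\in S}\ell_j\ \sum_{j\in S}\frac1{\ell_j}\le n\Big(|S|+2\sum_j|\psi_j'|\Big),
$$
where $\psi_j'$ is the derivative in $\omega_j$.

We have $\psi_j\le\Lambda+b_j/(\beta e^\Lambda)$ and $\beta e^\Lambda\ge F(0)/(\lambda\nu)$. By (9), it follows that $\sum_j\psi_j\le\Lambda|S|+\nu$, and that each $\psi_j$ is at most $\Lambda+\nu$ for all weights. Apply Lemma 3 to each $\psi_j$, conditionally on the other weights. Since $s^2\le\mathbb E|S|^2$, we obtain
$$
s^2\le ns+2\nu(\Lambda s+\Lambda+2\nu)\le\nu(1+2\Lambda)s+\nu^2(4+2\Lambda).
$$
Thus $s\le\nu(1+2\Lambda)+\nu\sqrt{4+2\Lambda}\le3\nu(1+\Lambda)$.

**Counting all rows.** By Lemma 1, $\omega_j<c_j-\tau$ implies $j\in S$, almost surely. Since $c_j$ is independent of $\omega_j$, inequality (2) gives
$$
\mathbb E|\mathcal E|+1=\sum_j\Big(\mathbb EG(c_j)+\frac1p\Big)\le e\sum_j\Big(\mathbb EG(c_j-\tau)+\frac1p\Big)\le e(s+1)\le4e\nu(1+\Lambda)\le\bar s .
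$$
This proves part 1.

**Counting the survivors.** Let $j\in\mathcal A_r$ with $\omega_j>c_j$. By Lemma 1, $\omega_j\le\|x_j^\top\widehat\Theta\|+2r=c_j+2r$. Hence $\mathcal A_r\subseteq\{j:\omega_j\le c_j+2r\}$, and part 2 follows from (2).

The gap in part 3 corresponds to $r=\delta\tau/(4\bar s)$. Since $\mathcal E\subseteq\mathcal A_r$,
$$
\mathbb P(\mathcal A_r\ne\mathcal E)\le\mathbb E|\mathcal A_r|-\mathbb E|\mathcal E|\le(e^{2r/\tau}-1)\,\bar s\le\delta .
$$
This proves part 3. □

### A.3 Proof of the bound under Gaussian noise (Theorem 4)

We move the observations in a direction that enlarges one row and leaves the residual unchanged. Changes of Gaussian measure under such nonlinear shifts are classical [27]. A related second moment identity is applied to the Lasso in [28].

Fix $j$ and let $V(Y)=x_jx_j^\top\widehat\Theta(Y)$. The point $\widehat\Theta(Y)$ is the projection of $Y/\lambda$ on $\Delta$. Hence $\|V\|\le1$ and $V$ is $1/\lambda$-Lipschitz.

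Almost everywhere, the Jacobian of $\widehat\Theta$ is symmetric with eigenvalues in $[0,1/\lambda]$. Left multiplication by $x_jx_j^\top$ is a positive semidefinite operator on $\mathbb R^{n\times q}$, of norm at most one and rank at most $q$. The Jacobian $J$ of $V$ is the product of the two. It therefore has at most $q$ nonzero eigenvalues, all in $[0,1/\lambda]$.

For $|t|\le\lambda/2$, the map $T_t(Y)=Y+tV(Y)$ is a bi-Lipschitz bijection. For every Borel set $A$, a change of variables gives
$$
\mathbb P(Y\in T_tA)=\mathbb E[\mathbf 1_A(Y)R_t],\qquad R_t=\det(I+tJ)\exp\Big(-\frac{t\langle Z,V\rangle}{\sigma}-\frac{t^2\|V\|^2}{2\sigma^2}\Big). \tag{10}
$$
Put $\xi=\langle Z,V\rangle/\sigma-\operatorname{tr}J$ and $v=1/\sigma^2+2q/\lambda^2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$
\log R_t\ge-t\xi-t^2v/2. \tag{11}
$$

Let $s=\min(\lambda/2,\sqrt{2L/v})$. Taking $A$ to be the whole space in (10) gives $\mathbb ER_{-s}=1$. By (11), $\mathbb Ee^{s\xi}\le e^L$, and so $\mathbb P(\xi>2L/s)\le e^{-L}\le1/p$. Now set $t=s/(4L)$. Whenever $\xi\le2L/s$, inequality (11) gives $R_t\ge1/e$.

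Take $A=\{Y:j\in\mathcal E\}$. For $Y\in A$, the vector $u=x_j^\top\widehat\Theta$ has norm one. By (3), adding $tu$ to row $j$ of a solution for $Y$ yields a solution for $T_tY$. That row has norm at least $t$. Almost sure uniqueness and (10) therefore give
$$
\mathbb P(j\in\mathcal E)\le\frac1p+e\,\mathbb P(\|\widehat B_j\|\ge t)\le\frac1p+\frac et\,\mathbb E\|\widehat B_j\| .
$$
The assumption on $\lambda$ implies $1/t=\max(8L/\lambda,\sqrt{8Lv})\le C\sqrt L/\sigma$. Summing over $j$ proves the first claim.

For the second claim, $\mathbb E\,\Omega(\widehat B)\le\mathbb E\|Y\|^2/(2\lambda)\le nq\sigma^2/\lambda\le4\sigma n\sqrt q$. □

## B The complete graph design (Proposition 1)

The problem splits over blocks, so we consider one block. Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$. Every column satisfies $\Pi x_j=x_j$. Call a symmetric matrix $H$ *admissible* if $H\mathbf 1=0$ and its off-diagonal entries are negative. Such a matrix can be written $\sum_jw_jx_jx_j^\top$ with all $w_j>0$.

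**A criterion for full support.** Suppose that $\|x_j^\top\Theta\|=\omega_j$ for all $j$, that $\Pi\Theta$ has rank $k-1$, and that $H$ is admissible. Let $Y=\lambda(I+H)\Theta$. Then the rows $B_j=\lambda w_jx_j^\top\Theta$ are nonzero and satisfy (3).

This solution is unique. By (3), any other one has the same form with coefficients $w_j'$, and the corresponding matrix satisfies $H'\Theta=H\Theta$. The rank condition gives $H'=H$, and the off-diagonal entries give $w'=w$.

**A criterion for admissibility.** Let $E$ be symmetric with entries at most $1/(16k)$ in absolute value, and let $A=\Pi E\Pi$. The rows of $\Pi$ have $\ell_1$ norm at most two, so the entries of $A$ are at most $1/(4k)$ in absolute value. Those of $A^i$ are then at most $4^{-i}/k$. Consequently,
$$
\Pi+2\sum_{i\ge1}a_iA^i\quad\text{is admissible whenever all }|a_i|\le1, \tag{12}
$$
because its off-diagonal entries are at most $-1/k+2/(3k)$.

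Below, we index weights by edges, and complete $k\times k$ matrices with $q-k$ zero columns when needed. If $E$ is symmetric with zero diagonal and $x=(e_i-e_l)/\sqrt2$, then $x^\top Ex=-E_{il}$.

**Part 1.** Take $\lambda=1$ and $Y=I+\Pi$. Let $E$ have zero diagonal and entries $E_{il}=\omega_{il}^2-1$. These lie in $[0,3\varepsilon]$, and $3\varepsilon\le1/(16k)$. The matrix $\Theta=(I-A)^{1/2}$ is invertible and makes every constraint tight. The matrix $H=(I+\Pi)(I-A)^{-1/2}-I$ has the form (12), by the binomial series. Since $(I+H)\Theta=Y$, the first criterion applies.

**Part 2.** Let $\rho=\mathbb E\omega_j^2\ge1$. Let $E$ have zero diagonal and entries $E_{il}=\omega_{il}^2-\rho$. Above the diagonal these are independent, centered and bounded by $3\varepsilon$. By [26, Corollary 4.4.8], the operator norm of $E$ is at most $C\varepsilon\sqrt k$ with probability at least $3/4$. This is less than one if $c$ is small.

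On that event, $\Theta=(\rho I-E)^{1/2}$ is invertible and makes every constraint tight. Apply the first criterion with $H=\Pi$ and $\lambda=1$. By Markov's inequality, with probability at least $1/2$ this succeeds in at least half of the blocks. Take $Y=0$ in the others.

**Part 3.** Almost surely the block $Y$ has rank $k$. By (3), $Y=\lambda(I+H)\widehat\Theta$ for some matrix $H$, so $\widehat\Theta$ has rank $k$ as well. The argument above then gives uniqueness.

Let $E=ZZ^\top/q-I$. By Bernstein's inequality and a union bound, with probability at least $1/2$ all its entries are at most $C\sqrt{\log q/q}$ in absolute value. This is at most $1/(16k)$ if $c$ is small.

On that event, $H=2(\Pi+A)^{1/2}-\Pi$ has the form (12). Put $\Theta=(I+H)^{-1}Y/\lambda$. Since $\Pi YY^\top\Pi=4\lambda^2(\Pi+A)$, we get $\Pi\Theta\Theta^\top\Pi=\Pi$. Every constraint is tight and the first criterion applies. Each block thus has full support with probability at least $1/2$. □
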